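# The Dichotomy of Resilience for Homomorphism-Closed Queries of Arbitrary Arity under Bag Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *resilience* of a Boolean query on a database with weighted facts (bag semantics) is the least total weight that must be deleted to make the query false. We classify its data complexity for all queries closed under homomorphisms, over finite signatures of any arity: the problem is either NP-hard or solvable in polynomial time by linear programming. Over each signature, it is NP-hard for all but finitely many inequivalent queries. The query need not be definable in any logic, or even decidable. The result thus covers unions of conjunctive queries with self-joins, Datalog without negation or disequalities, and homomorphism-closed ontology-mediated queries. It also shows that the weighted Min-CSP of every relational structure with a finite signature, over any finite or infinite domain, is in P or NP-hard. The proof shows that, unless we can reduce from Max-Cut, the maximal types of the query have a Helly property and are bounded in number.

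## 1. Introduction

When a query holds on uncertain data, one wants to know how firmly it holds. One measure is its probability. Another is its *resilience*, the least total weight of facts whose deletion makes it false [FGIM15]. Both concern the same possible worlds: on a tuple-independent probabilistic database, computing resilience amounts to finding the most probable world that violates the query.

For the first measure, Dalvi and Suciu [DS12] classified the unions of conjunctive queries (UCQs). Amarilli and Ceylan [AC22] then classified *all* homomorphism-closed queries over signatures of arity two. This class is uncountable and contains undecidable queries, yet no intermediate complexity appears.

The published results on resilience are much more limited. Under bag semantics, a dichotomy has been conjectured for conjunctive queries [MG23] and for their unions [BSL24], and has been confirmed in several special cases. Beyond UCQs, there is reason to doubt that any dichotomy holds. The complement of every constraint satisfaction problem (CSP) is a homomorphism-closed query, and CSPs over infinite domains realize every polynomial-time Turing degree [BG08].

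We show that resilience under bag semantics nevertheless has a dichotomy, for **every homomorphism-closed query and in every arity**. The reason is a finiteness phenomenon. Unless a reduction from Max-Cut exists, the query distinguishes only a bounded number of ways in which a tuple can sit in a database, and a linear program over these finds the optimum.

Two difficulties must be overcome. First, we know nothing about the large models of the query, so gluing gadgets together may create unintended matches. We handle this with *anchors*, which keep all intended solutions inside one instance that violates the query. Second, in higher arity, information travels along overlapping tuples, and an element may stay on such a path for arbitrarily long. We handle this with a Helly theorem for overlapping tuples and an induction on the arity.

Sections 2–4 give related work, preliminaries and the formal statement. Sections 5–7 contain the reductions and their structural consequences. Section 8 proves finiteness, and Section 9 gives the algorithm. Section 10 transfers the result to other problems, and Section 11 concludes.

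## 2. Related Work

Freire et al. classified resilience for self-join-free conjunctive queries under set semantics [FGIM15], and treated some binary queries with self-joins [FGIM20]. Makhija and Gatterbauer [MG23] classified the self-join-free case under bag semantics. Regular path queries are studied in [AGMM25].

The closest work is by Bodirsky, Semanišinová and Lutz [BSL24], who express resilience under bag semantics as a valued CSP. They obtain dichotomies for incidence-acyclic UCQs and for two-way regular path queries. They also give a sufficient condition for tractability through a finite-domain linear program. Bodirsky and Semanišinová [BS26] classify UCQs over a single binary relation, and report the general UCQ case as open. Over finite domains, finite-valued CSPs were classified by Thapper and Živný [TŽ16].

Our proof invokes none of these classifications, but it borrows several ideas:

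- From [AC22] come the class of queries and the strategy of studying a critical edge all of whose lighter versions are harmless.
- Orienting two-element sets so that their interactions are submodular comes from valued CSPs [KŽ13, TŽ16].
- Maximal types and saturated instances are equality-free versions of tools from positive model theory [BYP07].
- Section 9 combines the local-to-global argument for majority operations [BP75, JCC98] with the use of optimal supports in [TŽ17].

## 3. Preliminaries

**Instances and queries.** A *signature* $\sigma$ is a finite set of relations, possibly nullary, of arity at most $r$. An *instance* is a finite set of facts. A Boolean query $Q$ is *homomorphism-closed* if $I\models Q$ and a homomorphism $I\to I'$ imply $I'\models Q$. All queries below are homomorphism-closed and, to avoid a trivial case, false on the empty instance.

We regard sets of atoms as sets of facts by treating variables as elements. A possibly infinite set of atoms is *consistent* if none of its finite subsets satisfies $Q$. A set with a homomorphism to a consistent set is consistent.

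**Resilience.** For an instance $I$ with positive integer weights $w$, let $\mathrm{res}_Q(I,w)$ be the least weight of a set of facts whose removal leaves a consistent instance. For fixed $Q$, the problem $\mathrm{RES}(Q)$ asks, given $(I,w,k)$, whether $\mathrm{res}_Q(I,w)\le k$. We reduce from Max-Cut on simple graphs, which is NP-hard [GJS76].

**Types.** Let $V$ be a finite set of variables. A *CQ on $V$* is a finite set of atoms, without equality, whose variables outside $V$ are existentially quantified. A set of CQs is consistent if its union is consistent after renaming the quantified variables apart.

A *type* on $V$ is a maximal consistent set of CQs on $V$. We write $T(V)$ for the set of types, and $[\psi]$ for the set of types containing $\psi$. A set of types is *closed* if it is an intersection of finite unions of sets $[\psi]$.

- **(T1)** Every consistent set extends to a type. A type contains every CQ consistent with it.
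- **(T2)** The restriction $p|_U$ of $p\in T(V)$ to $U\subseteq V$ is a type.
- **(T3)** Types on $V$ and $V'$ that agree on $V\cap V'$ have a common extension.
- **(T4)** If every finite subfamily of a family of closed sets has a common point, then so does the family.

Here (T1) is Zorn's lemma. Properties (T2) and (T3) hold because any finite part of $p$ becomes a member of $p|_U$ once the other variables are quantified. For (T4), extend the family to an ultrafilter, and apply (T1) to the CQs $\psi$ with $[\psi]$ in the ultrafilter. By (T1),

$$\mathrm{res}_Q(I,w)=\min_{\tau\in T(\mathrm{dom}(I))} w(I\setminus\tau).\tag{1}$$

**Saturated instances.** Fix a type $t$ on a possibly empty tuple $\bar s$. We use a consistent structure $M$ with infinite domain, in which $\bar s$ is a tuple of elements satisfying $t$.

A *formula* is a countable set of atoms over variables and elements of $M$, called *parameters*. Each atom must contain a variable or have all its arguments in $\bar s$. A *solution* assigns elements of $M$ to the variables and makes all atoms true. We choose $M$ so that:

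- **(M1)** If $M\cup\varphi$ is consistent, then $\varphi$ has an injective solution avoiding any given countable set.

To obtain $M$, start with the atoms of $t$ and perform $\omega_1$ rounds. In each round, go through all formulas over the current structure, adding a fresh copy of each whenever consistency is preserved.

Thus $\varphi$ is satisfiable exactly when $M\cup\varphi$ is consistent. In particular, satisfiability is compact, and every unsatisfiable $\varphi$ has a *certificate*: a finite $M_0\subseteq M$ such that $M_0\cup\varphi$ is inconsistent.

A *definable set* is the projection of the solutions of a formula to a finite tuple of variables. We use the same letter for the set and its formula, and keep auxiliary variables apart when combining formulas. For a type $p$ on $\bar s\bar x$ extending $t$, let $p(M)$ be the definable set of tuples satisfying $p$.

- **(M2)** The set $p(M)$ is nonempty. If $\bar a\in p(M)$, then every formula with parameters in $\bar s$ that is consistent with $p$ has a solution with $\bar x=\bar a$.
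- **(M3)** Every nonempty definable set meets some $p(M)$.

Property (M2) follows from (T1) and compactness. For (M3), enumerate the CQs on $\bar s\bar x$, and add each to the defining formula if it stays satisfiable. Let $\bar a$ satisfy the result. If $\psi$ was rejected, then a finite part of the formula together with a certificate gives, after quantification, a CQ true of $\bar a$ and inconsistent with $\psi$. So the CQs true of $\bar a$ form a type.

## 4. Result Statement

**Theorem 4.1 (Dichotomy).** *Let $Q$ be a homomorphism-closed query over a finite signature of any arity. Then $\mathrm{RES}(Q)$ is in P with weights written in binary, or it is NP-hard with weights written in unary. Over each signature, it is NP-hard for all but finitely many inequivalent queries.*

The induction on arity needs a form of hardness that depends on only finitely many models.

**Definition 4.2.** The query $Q$ is *wild* if there are a UCQ $Q_0$ implying $Q$ and a polynomial-time map from Max-Cut instances to triples $(I,w,k)$, with unary weights, such that:

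- positive instances give $\mathrm{res}_Q(I,w)\le k$;
- negative instances give $\mathrm{res}_{Q_0}(I,w)>k$.

Otherwise $Q$ is *tame*.

Since $\mathrm{res}_{Q_0}\le\mathrm{res}_Q$, wild queries have NP-hard resilience. So Theorem 4.1 follows from the next two results.

**Theorem 4.3.** *There are finitely many inequivalent tame queries over $\sigma$. For such a query, the number of types on $n$ variables is bounded by a function of $\sigma$ and $n$.*

**Theorem 4.4.** *If $Q$ is tame, then $\mathrm{res}_Q$ is computable in polynomial time.*

**Effectiveness.** The algorithm and the reduction each depend on a finite amount of information about the fixed query. We do not claim that this information can be computed from a description of the query.

**Proof outline.** Section 5 orients certain two-state gadgets, or else reduces from Max-Cut. Section 6 deduces that two compatible types can be connected regardless of where they are realized. This makes possible a second reduction, on types, in Section 7, and the failure of that reduction yields the Helly theorem. Section 8 combines Sections 6 and 7 to bound the number of types. Section 9 uses the Helly theorem to show that the linear program is exact.

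## 5. Hardness with Anchored Switches

Fix $t$, $\bar s$ and $M$. A *weighted formula* is a finite formula with positive rational weights. The *cost* of an assignment is the weight of the atoms that it falsifies. We write $[i=j]$ for the indicator of $i=j$. Both of our reductions use the following lemma.

**Lemma 5.1.** *Let $H(\bar u)$ and $G(\bar u,\bar u',\bar z)$ be weighted formulas, let $\psi_0,\psi_1\subseteq H$, and let $c$ be rational. Suppose that:*

1. *Every minimum-cost assignment of $H$ solves $\psi_0$ or $\psi_1$.*
2. *The cost of $G$ is at least $c+[i=j]$ whenever $\psi_i(\bar u)$ and $\psi_j(\bar u')$ hold.*
3. *Take any finite simple graph with oriented edges and with vertices labelled $0$ or $1$. Put a copy of $H$ on each vertex, and a copy of $G$ with private $\bar z$ on each edge. Then some assignment gives every copy of $H$ minimum cost, and gives every edge labelled $(i,j)$ cost at most $c+[i=j]$.*

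*Then $Q$ is wild.*

*Proof.* Let $M_0$ be a common certificate for the unsatisfiable subsets $\varphi$ of $H(\bar u)\cup H(\bar u')\cup G$. Let $Q_0$ be the UCQ whose disjuncts are the sets $M_0\cup\varphi$, with all elements read as variables. Let $h$ be the minimum cost of $H$.

Given a graph with $n$ vertices, $m$ edges and a target cut size $d$, form the instance in (3). Multiply the weights of the copies of $H$ by a number $L$, and add up the weights of repeated atoms. Put $k=Lhn+cm+m-d$. Choose $L$ so that one nonoptimal copy of $H$ already makes the total exceed $k$. Add $M_0$ with weights greater than $k$, and clear denominators. All numbers are polynomially bounded.

A cut of size at least $d$ gives, by (3), an assignment of cost at most $k$. Deleting the false atoms leaves an instance that maps to $M$ and is therefore consistent.

Conversely, suppose that a deletion of weight at most $k$ falsifies $Q_0$. It keeps $M_0$. Hence the atoms kept on any vertex, or on any edge and its endpoints, are satisfiable. By (1) and the choice of $L$, each vertex keeps $\psi_0$ or $\psi_1$, which gives it a label. By (2), at most $m-d$ edges have equal labels. ∎

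**Definition 5.2.** A *switch* is a pair $(\varphi_0,\varphi_1)$ of satisfiable formulas, its *states*, such that $\varphi_0\cup\varphi_1$ is unsatisfiable, and so is

$$(\varphi_0\cap\varphi_1)\cup\{F_0,F_1\}\qquad\text{for all }F_0\in\varphi_0\setminus\varphi_1,\ F_1\in\varphi_1\setminus\varphi_0 .$$

A *bridge* between two disjoint sets of variables is a finite set $\lambda$ of atoms over these variables and $\bar s$, each containing a variable from both sides. If $h$ assigns the variables of one side, $\lambda[h]$ denotes the result of substituting $h$.

The switch is *anchored* by a switch $(\varphi'_0,\varphi'_1)$ on other variables if there are a bridge $\lambda$ and solutions $h_i$ of $\varphi_i'$ such that:

- $\lambda[h_i]\subseteq\varphi_i$ for both values of $i$;
- $\varphi_i\cup\lambda\cup\varphi'_{1-i}$ is unsatisfiable for at least one value of $i$.

We then say that $\varphi_i$ is *matched* with $\varphi_i'$.

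Take variable-disjoint copies of two switches, and a weighted formula $G$, possibly with further variables. Their *table* gives the least cost $g(i,j)$ of $G$ subject to state $i$ of the first switch and state $j$ of the second. Different tables may attain their minima at different solutions of a state. Anchors let us combine the tables anyway, since all solutions of a state are attached to the same $h_i$.

**Proposition 5.3.** *If $Q$ is tame, the two states of every anchored switch can be named low and high so that every table between anchored switches satisfies*

$$g(\mathrm{low},\mathrm{low})+g(\mathrm{high},\mathrm{high})\le g(\mathrm{low},\mathrm{high})+g(\mathrm{high},\mathrm{low}).\tag{2}$$

*Proof.* Each table with $\Delta=g(0,0)+g(1,1)-g(0,1)-g(1,0)\neq0$ imposes a parity constraint on the naming. If these constraints have no solution, there is a closed walk of such tables in which an odd number have $\Delta>0$. We show that $Q$ is then wild.

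By compactness, we may replace the switches on this walk and their anchors by finite subsets, preserving Definition 5.2 and the tables. Give the common atoms of a finite switch weight $2$, and distribute weight $1$ over each of its two differences. Its minimum-cost assignments are then exactly the solutions of its states, so a large multiple of these weights enforces the switch. An atom of $\varphi_{1-i}\setminus\varphi_i$ is false throughout state $i$, so we can also put any charge on either state.

Say that a weighted formula between two anchors *implements* $g$ if, up to an additive constant, its cost is at least $g(i,j)$ in states $i,j$, and this cost is attained with the anchors at their chosen solutions.

Every table on the walk can be implemented, as follows. Attach to each of the two anchors a private copy of its switch, and enforce the switch and the bridge with large weights. One unmatched pair of states is now impossible. Charge $1$ on each of the two states of that pair. Both matched pairs cost $1$, and the other unmatched pair costs $2$. A large multiple of this construction therefore forces the states to match. When the anchor is at $h_i$, it allows every solution of $\varphi_i$. Adding $G$ implements its table.

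By charging states and rescaling, we turn each table into $[i=j]$ if $\Delta>0$, and into $[i\ne j]$ if $\Delta<0$. Concatenate these along the walk, enforcing the intermediate anchors. The result implements $[i=j]$ between two copies of one anchor. Lemma 5.1 applies, with the chosen solutions witnessing its third condition. ∎

We call such a naming an *orientation*. Exchanging low and high everywhere gives another orientation. If the anchor of a switch is itself anchored, then **matched states have the same name**, by (2) applied to the bridge.

**Lemma 5.4.** *Let $\chi\subseteq\varphi$ be formulas.*

*(a) Suppose that $\varphi$ and $\chi\cup\{F\}$ are satisfiable, but $\varphi\cup\{F\}$ is not. Then there is a switch $(\varphi,\varphi^*)$ with $\chi\cup\{F\}\subseteq\varphi^*\subseteq\varphi\cup\{F\}$.*

*(b) Let $(\varphi_0',\varphi_1')$ be a switch on other variables, with solutions $h_0,h_1$. Let $\lambda$ be a bridge, and let $\lambda^-$ be $\lambda$ without one atom. Suppose that $\varphi\cup\lambda\cup\varphi_0'$ is unsatisfiable, whereas*

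$$\varphi_{\rm old}=\varphi\cup\lambda[h_1]\cup\lambda^-[h_0]\qquad\text{and}\qquad\chi\cup\lambda[h_0]$$

*are satisfiable. Then the given switch anchors a switch with states $\varphi_{\rm old}$ and $\varphi_{\rm new}$, where $\varphi_{\rm old}$ is matched with $\varphi_1'$ and*

$$\chi\cup\lambda[h_0]\subseteq\varphi_{\rm new}\subseteq\varphi_{\rm old}\cup\lambda[h_0].$$

*(c) Adding the same atoms to both states preserves a switch and its anchor, provided that both states stay satisfiable.*

*Proof.* For (a), use compactness to choose a maximal satisfiable $\varphi^*$ within the stated bounds. For (b), apply (a) to $\chi\cup\lambda^-[h_0]\subseteq\varphi_{\rm old}$ and the remaining atom of $\lambda[h_0]$. Part (c) follows from the definition. ∎

## 6. Finding Two Rectangles

Throughout this section, $Q$ is tame. Let $\beta(\bar x,\bar y)$ be a nonempty bridge, and let $\beta^-$ be $\beta$ without one atom. An *edge* is a pair of tuples satisfying $\beta$. Write $X\sim Y$ if there is an edge between $X$ and $Y$, and $X\perp Y$ otherwise.

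Let $D$ and $E$ be sets of values for $\bar x$ and $\bar y$, definable with parameters in $\bar s$. For $Y\subseteq E$, let $N(Y)$ be its set of neighbours in $D$, and symmetrically for subsets of $D$. We assume:

- **Density.** Any nonempty definable $X\subseteq D$ and $Y\subseteq E$ contain a pair satisfying $\beta^-$.
- **No isolated tuples.** $N(E)=D$ and $N(D)=E$.

A *star* at $\bar x$ is a CQ each of whose atoms contains a variable of $\bar x$. A tuple of $D$ is *plain* if every star at $\bar x$ on $\bar s\bar x$ that it satisfies holds throughout $D$. Plain tuples of $E$ are defined likewise.

**Proposition 6.1.** *There are sets $U_1,U_2\subseteq D$ and $V_1,V_2\subseteq E$, each a union of definable sets, with $U_1\perp V_1$ and $U_2\perp V_2$, such that the following holds. If $X\subseteq D$ and $Y\subseteq E$ are nonempty definable sets of plain tuples and $X\perp Y$, then for some $k$, the set $X$ meets $U_k$ and the set $Y$ meets $V_k$.*

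### Blocked sets

Fix an orientation. A *left switch* is an anchored switch with a distinguished tuple $\bar x$, both of whose states contain the formula $D(\bar x)$. For a left switch $A$, let $A^+$ and $A^-$ be the subsets of $D$ defined by its high and low states. *Right switches* are defined with $E$, but with the opposite convention: $B^+$ is low and $B^-$ is high.

A set $X\subseteq D$ is *$B$-blocked* if $X\perp B^+$ and $X\sim B^-$. We define $A$-blocked subsets of $E$ symmetrically. By density, the table of $\beta$ with unit weights has entry $0$ for $\sim$ and entry $1$ for $\perp$. So (2) gives the rule

$$\text{if }A^-\text{ is }B\text{-blocked, then so is }A^+.\tag{3}$$

In particular, if exactly one state of $A$ is $B$-blocked, it is $A^+$. The rule also holds with left and right exchanged, and hence so do the lemmas below. Call $A$ and $B$ *opposed* if $A^+$ is $B$-blocked and $B^+$ is $A$-blocked.

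**Lemma 6.2.** *Let $Y_0,Y_1\subseteq E$ be defined by the states of any switch. Let $X\subseteq W\subseteq D$ and $Y\subseteq Y_0$ be definable, with $X\perp Y_0$, $X\sim Y_1$ and $W\sim Y$. Then some left switch $A$ has states defining*

$$X_0\subseteq X\cap N(Y_1)\qquad\text{and}\qquad X_1\subseteq W\cap N(Y).$$

*If $(Y_0,Y_1)=(B^+,B^-)$ for a right switch $B$, then $X_0=A^+$, and $A$ and $B$ are opposed.*

*Proof.* Choose $\bar b_1\in Y_1$ with a neighbour in $X$. By density, some tuple of $X\cap N(\bar b_1)$ satisfies $\beta^-$ with some $\bar b_0\in Y\cap N(W)$. Apply Lemma 5.4(b) with $\lambda=\beta$ and solutions extending $\bar b_0,\bar b_1$. Take for $\chi$ the formulas of $D$ and $W$, and for $\varphi$ these together with the formula of $X$. The last claim follows from (3). ∎

Note that the proof gives $X_0=X$ if all of $X$ satisfies $\beta(\bar x,\bar b_1)$ and $\beta^-(\bar x,\bar b_0)$.

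**Lemma 6.3.** *Let $X\subseteq D$ and $Y\subseteq E$ be nonempty and definable, with $X\perp Y$. For the fixed orientation or its reverse, there are opposed switches $A,B$ with $A^+\subseteq X$, $B^+\subseteq Y$, $A^-\subseteq N(Y)$ and $B^-\subseteq N(X)$.*

*Proof.* By density, some $\bar a\in X$ satisfies $\beta^-$ with a tuple of $Y$. As $\bar a$ has a neighbour in $E$, Lemma 5.4(a) gives a switch defining $Y_0\subseteq Y$ and $Y_1\subseteq N(\bar a)$. Lemma 6.2 with $W=D$ gives a left switch $A$ defining $X_0\subseteq X$ and $X_1\subseteq N(Y_0)$. Choose the orientation in which $X_0=A^+$. Then $Y_0$ is $A$-blocked, and the mirror image of Lemma 6.2 gives $B$. ∎

### Releasing parameters

The formula of a blocked set may share parameters with the switch that blocks it. The next lemma lets us vary those parameters on one side only.

**Lemma 6.4.** *If $A$ and $B$ are opposed, some formula $\theta$ defines a set $X^*$ with $A^+\subseteq X^*\subseteq D$ and $X^*\perp B^+$, such that the atoms of $\theta$ that meet $\bar x$ have no parameters outside $\bar s$.*

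*Proof.* Let $\bar c$ list the parameters outside $\bar s$ that occur in $A$, in its anchor, or in $B$. By (M1), choose a tuple $\bar a\in A^+\cap N(B^-)$ and an edge $(\bar a',\bar b)\in A^-\times B^+$, all avoiding $\bar c$. Let $M_0\subseteq M$ be a countable set containing:

- the facts that witness these memberships, and those that witness the chosen solutions of the anchor;
- certificates for $A^+\perp B^+$, and for all unsatisfiability conditions in Definition 5.2 concerning $A$ and its anchor.

Form $\theta$ from the formula $A^+$ and the facts of $M_0$ that meet $\bar c$, by replacing $\bar c$ with variables $\bar z$. Only $X^*\perp B^+$ needs proof.

Suppose it fails. By (M1), it fails at an injective value $\bar d$ of $\bar z$ that avoids $\bar s$. Sending $\bar c$ to $\bar d$ and fixing all other elements is a homomorphism $M_0\to M$, so it preserves our witnesses and certificates. It turns $A$ into a left switch $A_1$, and turns $A^+,A^-,B^+$ into sets $X_1,X_1',Y_1$ with

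$$X_1\perp Y_1,\qquad X_1\sim B^+,\qquad \bar a\in X_1,\qquad \bar a'\in X_1',\qquad \bar b\in Y_1 .$$

Put $Y_0=B^+\cap Y_1\cap N(\bar a')$. This set contains $\bar b$ and is $A$-blocked. We apply Lemma 6.2 three times.

First, applied to $A$, it gives a right switch $J_0$ with $J_0^+\subseteq Y_0$ and $J_0^-\subseteq N(A^+\cap X_1)$. The set $X_1$ is $J_0$-blocked. The set $X_1'$ is not, as it contains $\bar a'$. Hence $X_1=A_1^+$, and $Y_0$ is $A_1$-blocked.

Second, applied to $B$ with $W=X_1$, it gives a left switch $P$ with $P^+\subseteq A^+\cap X_1$ and $P^-\subseteq X_1\cap N(B^+)$.

Third, applied to $A_1$ with $W=B^+$, it gives a right switch $J$ with $J^+\subseteq Y_0$ and $J^-\subseteq B^+\cap N(P^-)$.

Now $P^-$ is $J$-blocked, so $P^+\sim J^-$ by (3). This contradicts $A^+\perp B^+$. ∎

### Climbing

We now try to make a tuple satisfy a given star, one atom at a time. At each step we can move either the tuple or the other variables of the star. One of the two moves goes upward, and by (3) upward moves preserve blocking.

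**Lemma 6.5.** *Let $B_1$ be a right switch. Let $A_2,B_2$ be opposed, with a plain tuple in $A_2^+$. Suppose that some nonempty definable $X$ satisfies*

$$X\perp B_1^+\qquad\text{and}\qquad X\subseteq N(B_1^-)\cap N(B_2^+).\tag{4}$$

*Then there are left switches $P$ and $A$ such that $A$ and $B_1$ are opposed, $P^-=A^+\subseteq N(B_2^+)$, and $P^+\perp B_2^+$.*

*Proof.* Take $\theta$ from Lemma 6.4 for $A_2,B_2$, and let $\Gamma_0$ be the set of its atoms that avoid $\bar x$. Let $\alpha(\bar x,\bar w)$ be a finite set of its other atoms. For a formula $\Gamma$ avoiding $\bar x$, put

$$\langle\Gamma\rangle=\{\bar a\in D:\text{some solution of }\Gamma\text{ satisfies }\alpha(\bar a,\bar w)\}.$$

By compactness, choose $\alpha$ so that $\langle\Gamma_0\rangle\perp B_2^+$. This set contains $A_2^+$, so it is $B_2$-blocked. Since a plain tuple satisfies $\exists\bar w\,\alpha$,

$$\text{every tuple of }D\text{ satisfies }\exists\bar w\,\alpha.\tag{5}$$

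In particular, the atoms of $\alpha$ that avoid $\bar w$ hold throughout $D$, and we drop them. Thus $\alpha$ is a bridge. Let $\alpha_j$ consist of its first $j$ atoms.

Call $(X,\Gamma)$ *good at level $j$* if:

1. $X$ satisfies (4);
2. $\langle\Gamma\rangle\perp B_2^+$, and every solution of $\Gamma$ satisfies $\alpha$ with some tuple of $N(B_2^-)$;
3. some $\bar a\in X$ and some solution $h$ of $\Gamma$ together satisfy $\alpha_j$.

Whenever $\langle\Gamma\rangle$ is $B_2$-blocked, we can secure condition 2 while keeping $\Gamma$ satisfiable: add $\alpha(\bar u,\bar w)$ and a formula for $\bar u\in N(B_2^-)$, with $\bar u$ fresh. So some pair is good at level $0$. None is good at level $|\alpha|$, since $\bar a$ would lie in $\langle\Gamma\rangle\cap N(B_2^+)$.

Take a good pair at the highest possible level $j$, with witnesses $\bar a,h$. Choose a neighbour $\bar b_1\in B_1^-$ of $\bar a$. By density, among the tuples of $X\cap N(\bar b_1)$ that satisfy $\alpha_j[h]$, one satisfies $\beta^-$ with some $\bar b_0\in B_1^+$. Take it as the new $\bar a$, and shrink $X$ so that

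$$\text{all of }X\text{ satisfies }\beta(\bar x,\bar b_1)\text{ and }\beta^-(\bar x,\bar b_0).\tag{6}$$

We include the formula $D$ in that of $X$. By maximality of $j$, the formula $X\cup\alpha_{j+1}\cup\Gamma$ is unsatisfiable. We build three switches, the last two with $\lambda=\alpha_{j+1}$ and $\lambda^-=\alpha_j$.

- Apply Lemma 5.4(a) to $D\cup\alpha_j[h]\subseteq X\cup\alpha_j[h]$ and the next atom of $\alpha[h]$. This is possible by condition 2. We obtain a switch $S$ with $\bar a$ in its first state, and with some $\bar a'$ satisfying $\alpha_{j+1}[h]$ in its second.
- Apply Lemma 5.4(b) with anchor $S$ and solutions extending $\bar a,\bar a'$. Take $\chi=D(\bar u)\cup\alpha(\bar u,\bar w)$ for a fresh $\bar u$, and $\varphi=\Gamma\cup\chi$. The satisfiability hypotheses follow from condition 2 and (5). We obtain a left switch $C$ with distinguished tuple $\bar u$. The state $C_{\rm old}$ has a solution extending $h$. The state $C_{\rm new}$ contains $\alpha_{j+1}(\bar a,\bar w)$; let $h'$ be a solution of it.
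- Apply Lemma 5.4(b) with anchor $C$ and these two solutions, and with $\chi=D$ and $\varphi=X$. The tuples $\bar a$ and $\bar a'$ witness the satisfiability hypotheses. We obtain a left switch $P$. The state $P_{\rm old}$ defines a subset of $X$ and is matched with $C_{\rm new}$. The state $P_{\rm new}$ contains $\alpha_{j+1}[h]$.

Suppose that $C_{\rm old}$ is low. Its set is $B_2$-blocked by condition 2, so the set of $C_{\rm new}$ is $B_2$-blocked by (3). That set equals $\langle C_{\rm new}\rangle$, because $\bar u$ is constrained only by $\chi$. Securing condition 2 for $C_{\rm new}$ then gives a good pair at level $j+1$, a contradiction.

Hence $C_{\rm new}$ is low, and so is its matched state $P_{\rm old}$. The set $P^-\subseteq X$ is $B_1$-blocked, so $P^+$ is too. By Lemma 5.4(c), we can add the condition $\bar x\in N(B_1^-)$ to both states of $P$. They keep their names, because the anchor is unchanged.

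If now $P^+\sim B_2^+$, then $(P^+\cap N(B_2^+),\Gamma)$ is good at level $j+1$. Therefore $P^+\perp B_2^+$. Finally, (6) and the note after Lemma 6.2 give a switch $A$ opposed to $B_1$ with $A^+=P^-$. ∎

*Proof of Proposition 6.1.* Consider two opposed pairs $A_1,B_1$ and $A_2,B_2$, for the same orientation, whose $+$ states consist of plain tuples. We claim that

$$A_1^+\cap N(B_1^-)\perp B_2^+ .$$

Otherwise Lemma 6.5 applies to $X=A_1^+\cap N(B_1^-)\cap N(B_2^+)$, and yields $P$ and $A$. The nonempty set $B_2^+\cap N(P^-)$ has no edge to $P^+$, and it lies in $N(P^-)=N(A^+)$. So the mirror image of Lemma 6.5 applies to this set, the switch $P$, and the opposed pair $B_1,A$. It yields a right switch $J$ such that $J^-$ is $P$-blocked and $J^+\perp A^+=P^-$. This contradicts (3), and proves the claim.

Let $U_1$ be the union of the sets $A^+\cap N(B^-)$, and $V_1$ the union of the sets $B^+$, over all such opposed pairs. Define $U_2,V_2$ in the same way for the reverse orientation. The claim gives $U_k\perp V_k$, and Lemma 6.3 gives the rest. ∎

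### Independence

**Theorem 6.6.** *Let $Q$ be tame. Let $p\in T(\bar s\bar x)$ and $q\in T(\bar s\bar y)$ extend $t$, where $\bar x$ and $\bar y$ are disjoint. Let $\Theta(\bar s,\bar x,\bar y,\bar z)$ be a finite set of atoms consistent with $p\cup q$. Then, for all nonempty definable $X\subseteq p(M)$ and $Y\subseteq q(M)$, there is a solution of $\Theta$ with $\bar x\in X$ and $\bar y\in Y$.*

*Proof.* Extend $p\cup q\cup\Theta$ to a type, and replace $p$ by its restriction to $\bar s\bar x\bar z$. By (M2), every tuple of $X$ extends to a realization of this restriction. We may therefore absorb $\bar z$ into $\bar x$, and assume that $\Theta$ is a bridge $\beta$.

We use induction on $|\beta|$, the empty case being trivial. Put $D=p(M)$ and $E=q(M)$. Density holds by induction, there are no isolated tuples by (M2), and all tuples are plain. Take the sets of Proposition 6.1, and suppose that $X\perp Y$.

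Combine the formulas $D,E,X,Y$ with a certificate for $X\perp Y$, and turn all parameters outside $\bar s$ into variables. The resulting formula $\eta(\bar x,\bar y)$ is satisfiable, but $\eta\cup\beta$ is not. By (M2), every tuple of $D$ or $E$ belongs to an $\eta$-pair. No atom of $\eta$ meets both $\bar x$ and $\bar y$. So, by freezing the other variables, we see that every $\eta$-pair lies in a definable rectangle without edges.

It follows that every nonempty definable subset of $D$ meets $U_1\cup U_2$, and similarly for $E$. Also $U_1\cap U_2=\emptyset$, because the neighbours of a common tuple would avoid $V_1\cup V_2$. Likewise $V_1\cap V_2=\emptyset$.

Say that a nonempty definable set has *colour $k$* if it avoids $U_{3-k}$, or $V_{3-k}$ for a subset of $E$. No set has both colours. We observe:

- Sets on opposite sides with different colours are joined by an edge, by Proposition 6.1.
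- The neighbourhood of a set $Z$ of colour $k$ has colour $3-k$. Otherwise, say for $Z\subseteq D$, some tuple of $V_k$ has neighbours in $Z$. These form a definable set that meets $U_k$, contradicting $U_k\perp V_k$. In particular, sets of the same colour have no edge.
- The set of $\eta$-partners of a set of colour $k$ has colour $k$. Otherwise, a rectangle around an $\eta$-pair would contain sets of different colours with no edge.

Shrink $X$ and $Y$ to the same colour, say $1$, and take $A,B$ from Lemma 6.3. Their $+$ states have colour $1$, and their $-$ states have colour $2$. Thus $\beta$ is satisfiable exactly between states of different signs. By the three observations, the formula

$$\beta(\bar x,\bar y')\cup\eta(\bar x',\bar y')\cup\beta(\bar x',\bar y)$$

is satisfiable exactly between states of equal signs. By compactness, so is some finite part of it. The two resulting tables cannot both satisfy (2). ∎

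## 7. Hardness with Reversible Arrows

We now work with types, whose sets of variables may overlap.

A weighted finite set of atoms on $V\cup W$ defines a *cost function* on $T(V)$. Its value at $p$ is the least weight of the atoms missing from an extension of $p$ to $V\cup W$. A cost function takes finitely many values, and its sublevel sets are closed. By (T3), cost functions are closed under sums, positive rational multiples, adding variables, and minimizing over variables. A CQ $\psi$ with unit weights gives a cost function $f_\psi$ that vanishes exactly on $[\psi]$.

A *basic face* is the set of minimizers of a cost function. A *face* is a nonempty intersection of basic faces. Singletons and nonempty sets $[\psi]$ are faces.

**Lemma 7.1.** *Images and preimages of faces under restriction are faces. So is the set of minimizers of a cost function on a face. A closed set disjoint from a face $\Phi$ is disjoint from some basic face containing $\Phi$.*

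*Proof.* Two basic faces that meet intersect in a basic face: add their cost functions. The last claim therefore follows from (T4). Preimages are immediate. For images, apply the last claim to the set of extensions of a type outside the image, and note that images of basic faces are basic.

For minimizers of $f$, choose a basic face $\arg\min g\supseteq\Phi$ that avoids $\{f<\min_\Phi f\}$. The required set is $\Phi\cap\arg\min(Lg+f)$ for large $L$. ∎

An *arrow* is an ordered pair $(p,p')$ of distinct types such that $\{p,p'\}$ is a face. If the restrictions of $p$ and $p'$ to a subset differ, they again form an arrow. For any distinct types, some cost function takes the value $0$ on the first and $1$ on the second.

**Lemma 7.2.** *Let $\Phi$ be a face.*

*(a) If a cost function $g$ takes exactly two values on $\Phi$, and $a\in\Phi$ has the larger one, then there is an arrow $(a,b)$ in $\Phi$ with $g(b)<g(a)$.*

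*(b) Let $(c,c')$ be an arrow in a restriction of $\Phi$, and let $a\in\Phi$ extend $c$. Then some arrow $(a,b)$ in $\Phi$ restricts to $(c,c')$.*

*(c) If $\Psi\subsetneq\Phi$ is a face, then some arrow in $\Phi$ starts in $\Psi$ and ends outside $\Psi$.*

*Proof.* (a) The function $g$ divides $\Phi$ into a cheap part and an expensive part. For $\psi\in a$, add to $f_\psi$ the nonnegative multiple of $g$ that equalizes its minima on the two parts, and pass to the minimizers. Do this successively for all $\psi\in a$.

By (T4), the intersection $\Phi'$ of the resulting faces has a nonempty cheap part. Its expensive part is $\{a\}$, and each $f_\psi$ with $\psi\in a$ is constant on its cheap part. Choose $b$ in that part, and $\psi\in a\setminus b$. Repeating the construction with $\Phi',f_\psi,b$ in place of $\Phi,g,a$ leaves the face $\{a,b\}$.

(b) Intersect $\Phi$ with the preimage of $\{c,c'\}$, and apply (a).

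(c) Choose $c\in\Phi\setminus\Psi$. Some basic face contains $\Psi$ but not $c$. It is a finite union of sets $[\psi']$, and each $\psi'$ is inconsistent with $c$. So some CQ $\psi\in c$ has $[\psi]\cap\Psi=\emptyset$.

Add the quantified variables of $\psi$ to the variable set, and start at an extension of a member of $\Psi$. Acquire the atoms of $\psi$ one at a time. When the next atom is missing, apply (a) within the face of types that lie over $\Phi$ and contain the preceding atoms. The restrictions of the successive types start in $\Psi$ and end outside it, so one step gives the required arrow. ∎

Arrows can be glued. If arrows on $U$ and $U'$ restrict to the same arrow on $U\cap U'$, then both are restrictions of one arrow on $U\cup U'$. Indeed, by (T3), part (b) applies to the intersection of their preimages.

Equip variable sets with linear orders, and identify arrows that differ by an order-preserving renaming. Two arrows are *parallel* if both are restrictions of one arrow. Since linear orders can also be glued, this is an equivalence relation. The arrow $(p,p')$ is *reversible* if it is parallel to $(p',p)$.

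The orders matter. The query $R(x,y),R(y,x)$ has two types on a pair, and swapping the variables exchanges them, although its resilience is easy to compute.

**Proposition 7.3.** *A tame query has no reversible arrow.*

*Proof.* Suppose that an arrow restricts to $(p_0,p_1)$ along one order-preserving embedding of $V$, and to $(p_1,p_0)$ along another. The overlap of the two embeddings is a partial order-preserving injection on $V$.

Glue a chain of copies of this arrow, alternately reversed, of odd length at least $|V|$. Only the fixed points of the injection survive that many iterations. We obtain an arrow $(\tau_0,\tau_1)$ containing two copies $\bar s\bar x$ and $\bar s\bar x'$ of $V$, with $\bar x$ and $\bar x'$ disjoint. The type $\tau_i$ restricts to $p_i$ on the first copy and to $p_{1-i}$ on the second. In particular, $p_0$ and $p_1$ have the same restriction $t$ to $\bar s$.

By Lemma 7.1, some cost function $G$ is minimal at $\tau_0$ and $\tau_1$, but at no type that restricts to the same $p_i$ on both copies. All four combinations of $p_i$ and $p_j$ have extensions, by (T3). After adding cost functions on the two copies and rescaling, the minimum of $G$ over each combination is therefore $c+[i=j]$, for some constant $c$. By (T4), there are CQs $\psi_i\in p_i$ such that $\psi_i(\bar s\bar x)$ and $\psi_j(\bar s\bar x')$ already force $G\ge c+[i=j]$.

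Let $f_i$ be $f_{\psi_i}$, scaled so that $f_i(p_{1-i})=1$; we may assume that $\psi_i\notin p_{1-i}$. Choose a basic face $\arg\min g\supseteq\{p_0,p_1\}$ that avoids the closed set $\{f_0<1,\ f_1<1\}$. Let $H$ be the weighted formula for $Lg+f_0+f_1$, with $L$ large. Both $p_i$ minimize it, and every minimizing type on its variables contains all atoms of $\psi_0$ or all atoms of $\psi_1$.

Now take $M$ for $t$. The CQs true of an assignment in $M$ extend to a type of no greater cost, and realizations of $p_i$ attain the minimum of $H$. So the first two conditions of Lemma 5.1 hold.

For the third, give each vertex labelled $i$ a tuple of $p_i(M)$, and process the edges in turn. For an edge labelled $(i,j)$, we must satisfy the atoms of $G$ that hold in an optimal extension of $p_i,p_j$. Freeze all variables except the tuples of its two endpoints. As the graph is simple, the atoms already secured confine these tuples to nonempty definable subsets of $p_i(M)$ and $p_j(M)$, separately. Theorem 6.6 lets us choose them again so that the new edge is also secured. At the end, set the auxiliary variables of $H$ optimally, using (M2).

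By Lemma 5.1, $Q$ is wild, a contradiction. ∎

**Theorem 7.4 (Helly property).** *Let $Q$ be tame, let $\Phi$ be a face on $V$, and let $c_1,\dots,c_m$ be types on subsets $S_1,\dots,S_m$ of $V$. If, for all $i$ and $j$, some member of $\Phi$ extends both $c_i$ and $c_j$, then some member of $\Phi$ extends all of them.*

*Proof.* Take a counterexample with $m$ minimal. Restricting $\Phi$ to the extensions of $c_4,\dots,c_m$, we may assume that $m=3$. Fix an order on $V$.

Let $\Phi_2$ and $\Phi_3$ be the faces of members of $\Phi$ that extend $c_2$ and $c_3$, respectively. The face $\Psi=(\Phi_2\cap\Phi_3)|_{S_1}$ is properly contained in $\Phi_2|_{S_1}\cap\Phi_3|_{S_1}$, as witnessed by $c_1$. By Lemma 7.2(c), the larger face contains an arrow $(d,d')$ that leaves $\Psi$.

Choose $\tau\in\Phi$ with restrictions $(d,c_2,c_3)$. By Lemma 7.2(b), lift the arrow from $\tau$ inside $\Phi_3$ and inside $\Phi_2$. The two endpoints have restrictions

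$$(d',c_2',c_3)\qquad\text{and}\qquad(d',c_2,c_3').$$

As $d'\notin\Psi$, we have $c_2'\ne c_2$ and $c_3'\ne c_3$. Thus $(c_2,c_2')$ and $(c_3,c_3')$ are arrows, both parallel to $(d,d')$.

Consider the face of members of $\Phi$ that extend $d'$ and have restrictions in $\{c_2,c_2'\}$ and $\{c_3,c_3'\}$. The combination $(c_2,c_3)$ does not occur in it. Charge $1$ for $c_2'$ and $1$ for $c_3'$, and minimize. Exactly the two displayed combinations remain. Lifting $(c_2,c_2')$ to this face shows that it is parallel to $(c_3',c_3)$. So $(c_3,c_3')$ is reversible, contradicting Proposition 7.3. ∎

**Corollary 7.5.** *Let $Q$ be tame.*

*(a) Finitely many types that agree pairwise on their common variables have a common extension.*

*(b) A type is determined by its restrictions to sets of at most $r$ variables.*

*Proof.* Part (a) follows from (T3) and Theorem 7.4. For (b), let $p$ and $p'$ have the same such restrictions, and let $\psi\in p'$. Extend $p'$ to a type $\tau$ that contains the atoms of $\psi$. Apply (a) to $p$ and the restrictions of $\tau$ to the variable sets of these atoms. This shows that $\psi$ is consistent with $p$, so $\psi\in p$. ∎

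## 8. Bounding the Number of Types

We prove Theorem 4.3 by induction on the maximal arity $r$, for all signatures at once. For $r=0$ there are only finitely many instances, and the claim is trivial. Let $r\ge1$, and let $Q$ be tame. In this section, *bounded* means bounded in terms of $\sigma$ and the lengths of the tuples involved.

**Lemma 8.1.** *Fix disjoint tuples $\bar x,\bar y$. As $Q$ ranges over the tame queries and $\tau$ over $T(\bar x\bar y)$, the set of stars at $\bar x$ that belong to $\tau$ takes finitely many values.*

*Proof.* Create a new relation for each way of filling some positions of a relation of $\sigma$ with variables of $\bar x\bar y$, at least one of them from $\bar x$. Its arguments are the unfilled positions. This gives a finite signature of arity less than $r$, whose instances $J$ correspond to the stars $\alpha_J$.

Let $Q_\tau$ hold on $J$ when $\alpha_J\notin\tau$. This query is homomorphism-closed. By the induction hypothesis, it suffices to show that it is tame.

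Suppose that it is wild, with a UCQ whose disjuncts are $J_1,\dots,J_m$. Some finite part of $\tau$, with set of atoms $K$, is inconsistent with every $\alpha_{J_i}$. Replace each output $(J,w,k)$ of the reduction by $\alpha_J\cup K$, with additional weight $k+1$ on each fact of $K$.

If $J'\subseteq J$ violates $Q_\tau$, then $\alpha_{J'}\cup K$ is consistent. So positive instances keep resilience at most $k$. On a negative instance, every deletion of weight at most $k$ leaves a homomorphic image of some $\alpha_{J_i}\cup K$. Thus $Q$ is wild, a contradiction. ∎

Fix a type $t$ on the empty tuple, and take $M$ for $t$. Until the last paragraph of this section, all types extend $t$. The *star set* of $p\in T(\bar x)$ is the set of stars at $\bar x$ that it contains. By Lemma 8.1, there are boundedly many star sets.

For a CQ $\beta$ on $\bar x\bar y$, let $Z_\beta$ be the Boolean matrix whose entry at $(p,q)$ is $1$ when $p\cup q\cup\{\beta\}$ is consistent.

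**Lemma 8.2.** *For every bridge $\beta(\bar x,\bar y)$, the matrix $Z_\beta$ has boundedly many distinct rows and columns.*

*Proof.* We use induction on $|\beta|$. For the empty bridge, all entries are $1$ by (T3). Otherwise remove one atom to obtain $\beta^-$, and call two types *related* if their entry in $Z_{\beta^-}$ is $1$. Choose representatives $p_i$ and $q_j$ of the rows and columns of $Z_{\beta^-}$.

Partition the types on each side by their row or column in $Z_{\beta^-}$ and by their star set. This gives boundedly many blocks $\mathcal P\times\mathcal R$. It suffices to show that the zeros of $Z_\beta$ in each block form a union of at most four rectangles. This is clear if $\mathcal P$ and $\mathcal R$ are unrelated, so suppose that they are related.

Let $D_0$ consist of the tuples that satisfy the star set of $\mathcal P$ and have a $\beta^-$-partner in $q_j(M)$ for every $q_j$ related to $\mathcal P$. Define $E_0$ symmetrically. Both sets are definable without parameters. By (M2), they contain all realizations of the types in the block.

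We check density. By (M3), nonempty definable subsets of $D_0$ and $E_0$ meet some $p(M)$ and $q(M)$. By the definition of $D_0$, the type $p$ is related to $\mathcal R$, and hence so is its representative $p_i$. By the definition of $E_0$, the type $q$ is related to $p_i$, and hence to $p$. Theorem 6.6 now gives the required pair.

Let $D$ consist of the tuples of $D_0$ with a $\beta$-edge to $E_0$, and define $E$ symmetrically. The assumptions of Section 6 hold. By (M2), for $p\in\mathcal P$, the set $p(M)$ is either contained in $D$ or disjoint from it. In the second case, the row of $p$ is zero on the block. These rows, and the analogous columns, account for two rectangles.

All remaining types have plain realizations. By Proposition 6.1, every remaining zero $(p,q)$ is such that $p(M)$ meets $U_k$ and $q(M)$ meets $V_k$ for some $k$. Conversely, every such pair is a zero, by Theorem 6.6 and $U_k\perp V_k$. These are the other two rectangles. ∎

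*Proof of Theorem 4.3.* Fix $\bar x$. By Lemma 8.1, there is a finite list of stars at $\bar x$, on tuples $\bar x\bar y$ with $|\bar y|\le r$, such that every such star belongs to exactly the same types as some listed one. The list does not depend on $Q$.

For each listed star $\alpha$, the matrix $Z_\alpha$ has boundedly many rows. To see this, absorb the quantified variables of $\alpha$ into $\bar x$. The atoms that meet $\bar y$ then form a bridge $\beta$, and the column of $q$ in $Z_\beta$ determines its column in $Z_\alpha$. Lemma 8.2 bounds the number of columns, and hence of rows.

We claim that distinct types $p,p'\in T(\bar x)$ have different rows in one of these matrices. Choose $\psi\in p'\setminus p$, and extend $p'$ to a type $\tau$ that contains the atoms of $\psi$. Let $\alpha$ be the set of those atoms that meet $\bar x$, and let $\Phi$ be the face of types containing $\alpha$. Consider the family consisting of $p$, of $t$, and of the restrictions of $\tau$ to the variable sets of the other atoms.

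No member of $\Phi$ extends this whole family, since $\psi\notin p$. However, $\tau$ extends all its members except $p$. By Theorem 7.4, there is a member $q$, on a tuple $\bar y$ disjoint from $\bar x$ with $|\bar y|\le r$, such that $p$ and $q$ have no common extension in $\Phi$. Quantify the variables of $\alpha$ outside $\bar x\bar y$. Then $Z_\alpha(p,q)=0$ and $Z_\alpha(p',q)=1$, which proves the claim. So boundedly many types on $\bar x$ extend $t$.

Finally, let $t$ vary. By Corollary 7.5(a), an instance, read as a CQ, belongs to $t$ exactly when each of its facts can be given a type on its elements, extending $t$ and containing that fact, so that these types agree on overlaps. Hence $t$ is determined by a table of bounded size, which lists the types on at most $r$ variables with their atoms, renamings and restrictions. So there are finitely many possibilities for $t$, over all tame queries on $\sigma$. This bounds the total number of types. It also bounds the number of tame queries, since an instance violates $Q$ exactly when it belongs to some $t\in T(\emptyset)$. ∎

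## 9. Tractability by Linear Programming

Let $Q$ be tame and let $(I,w)$ be an input. By (1), it suffices to compute, for each of the finitely many $t\in T(\emptyset)$, the least cost of a type on $\mathrm{dom}(I)$ that extends $t$. Fix $t$; all types below extend it.

Our linear program has a probability distribution $\mu_X$ on the types of $X$, for every $X\subseteq\mathrm{dom}(I)$ with $|X|\le3r$. It requires $\mu_X$ to restrict to $\mu_Y$ whenever $Y\subseteq X$, and it minimizes

$$\sum_{F\in I}w(F)\cdot\mu_{\mathrm{dom}(F)}\{\tau:F\notin\tau\}.$$

By Theorem 4.3, the program has polynomial size. Every type on $\mathrm{dom}(I)$ gives a feasible point of the same cost. We must show that one of these points is optimal.

By convexity, there is an optimal solution $\mu$ whose supports $\Omega_X$ contain those of every optimal solution.

**Lemma 9.1.** *Every $\Omega_X$ is a face.*

*Proof.* Fix a nonempty set $X_0$, and put $\ell=|\Omega_{X_0}|$. We build a weighted instance whose optimal types restrict to exactly $\Omega_{X_0}$ on one copy of $X_0$. Its size does not matter.

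For a sufficiently large $m$, give the $\ell$-tuples of types on each set $S$ distinct names in $\mathbb Z_m$. The elements of the new instance are the pairs $(v,\xi_v)$, where $v\in\mathrm{dom}(I)$, and $\xi_v$ has a coordinate $\xi_{v,S}\in\mathbb Z_m$ for each $S\ni v$ with $|S|\le3r$.

For $|X|\le3r$, define a random *copy* of $X$ as follows. Draw $\tau_1,\dots,\tau_\ell$ independently from $\mu_X$. Then draw $(\xi_v)_{v\in X}$ uniformly, subject to

$$\sum_{v\in S}\xi_{v,S}=\mathrm{name}(\tau_1|_S,\dots,\tau_\ell|_S)\qquad\text{for all nonempty }S\subseteq X.$$

Call this distribution $\nu_X$. Its marginal on $Y\subseteq X$ is $\nu_Y$, because the equation for a set $S\not\subseteq Y$ leaves the coordinates belonging to $Y$ uniform.

Form a weighted instance $J$ by putting each fact $F$ on each copy of $\mathrm{dom}(F)$, with weight $w(F)$ times the probability of that copy. Any type on the new elements, restricted to random copies, gives a feasible solution of the program. The value of this solution is the cost of the type on $J$.

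Each copy in the support of $\nu_X$ determines its tuple $(\tau_1,\dots,\tau_\ell)$. For fixed $i$, the types $\tau_i$ of different copies agree on their common elements, by the displayed equations. By Corollary 7.5(a), they have a common extension, and this extension gives the solution $\mu$. Hence the least cost on $J$ equals the optimum of the program, and these $\ell$ extensions attain it.

Choose a copy of $X_0$ whose tuple lists all of $\Omega_{X_0}$. Restrict the face of optimal types of $J$ to this copy. The result contains $\Omega_{X_0}$, by the $\ell$ extensions. It contains nothing else, since the copy has positive probability and every optimal type gives an optimal solution of the program. By Lemma 7.1, $\Omega_{X_0}$ is a face. ∎

*Proof of Theorem 4.4.* Note that $\Omega_X$ restricts onto $\Omega_Y$ for $Y\subseteq X$. We choose types $c_S\in\Omega_S$, one at a time, for all sets $S$ of size at most $r$. We maintain that any two chosen types $c_S,c_{S'}$ have a common extension in $\Omega_{S\cup S'}$.

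Suppose that types have been chosen on $S_1,\dots,S_m$, and let $S$ be the next set. If $m=0$, choose any member of $\Omega_S$. Otherwise take copies of the sets $S_i\cup S$ that share $S$ and are otherwise disjoint. Let $\Phi$ consist of the types on their union whose restriction to the $i$-th copy lies in $\Omega_{S_i\cup S}$ for every $i$. It is a face, by Lemma 9.1 and (T3).

Any two types $c_{S_i},c_{S_j}$ extend to a member of $\Omega_{S_i\cup S_j\cup S}$. Its restriction to $S$ extends to every other $\Omega_{S_k\cup S}$. By (T3), the copies of $c_{S_i}$ and $c_{S_j}$ therefore have a common extension in $\Phi$. Theorem 7.4 gives a member of $\Phi$ that extends all the copies, and we take its restriction to $S$ as $c_S$.

By Corollary 7.5(a), the chosen types extend to a type $\tau$ on $\mathrm{dom}(I)$. For $|X|\le3r$, Theorem 7.4 gives a member of $\Omega_X$ that extends all $c_S$ with $S\subseteq X$. By Corollary 7.5(b), this member is $\tau|_X$.

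So the feasible point $\delta_\tau$ defined by $\tau$ has its support inside that of $\mu$. For small $\varepsilon>0$, the point $(\mu-\varepsilon\delta_\tau)/(1-\varepsilon)$ is therefore feasible. Since $\mu$ is optimal, so is $\delta_\tau$. The linear program thus computes the least cost of a type extending $t$. ∎

This completes the proof of Theorem 4.1.

## 10. Consequences of the Dichotomy

**Query languages.** If $Q$ can be evaluated in polynomial time, then $\mathrm{RES}(Q)$ is in NP. This gives the following, whose first case is the dichotomy conjectured in [MG23, BSL24].

**Corollary 10.1.** *Let $Q$ be a Boolean UCQ or Datalog query without constants, negation or disequalities. Under bag semantics, its resilience problem is in P or NP-complete.*

**Constraint satisfaction.** For a nonempty relational structure $\mathfrak B$, the weighted problem $\mathrm{MinCSP}(\mathfrak B)$ asks whether some assignment violates constraints of total weight at most $k$. This is $\mathrm{RES}(Q)$ for the query "the instance has no homomorphism to $\mathfrak B$".

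**Corollary 10.2.** *For every nonempty relational structure $\mathfrak B$ with a finite signature, of any arity and any cardinality, weighted $\mathrm{MinCSP}(\mathfrak B)$ is in P or NP-hard.*

**Most probable worlds.** Most probable database problems are studied in [GVS14, CBL17]. We use the standard translation by log-odds; see, e.g., [LKR20].

**Corollary 10.3.** *Let $Q$ be homomorphism-closed. Given a tuple-independent database with rational probabilities, computing the largest probability of a world that violates $Q$ is in polynomial time or NP-hard.*

*Proof.* If $Q$ is wild, give each fact of unary weight $w$ the probability $2^w/(1+2^w)$. The largest probability then determines the resilience.

Suppose that $Q$ is tame. By monotonicity, facts of probability at most $1/2$ may be left out of the world. Give each other uncertain fact, of probability $\pi$, the weight $\log(\pi/(1-\pi))$, and give certain facts a prohibitive weight. Distinct products of these odds differ by a factor of at least $1+2^{-\mathrm{poly}}$, so polynomially many bits of precision suffice. Perturbing the weights by distinct tiny powers of two lets us read an optimal deletion set from the resilience value. The world that it leaves has the largest probability. ∎

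## 11. Conclusions

Under bag semantics, resilience is in P or NP-hard for every homomorphism-closed query, whatever its arity. Unless P = NP, each signature has only finitely many tractable queries, and one linear programming scheme solves them all.

Three questions are left open. The first is set semantics: our algorithm applies there, but our reductions use weights, and some queries are hard with weights and easy without them [MG23]. The second is to determine for which query languages tameness is decidable, and to compare it with the algebraic conditions conjectured in [BSL24], which we have not verified. The third is whether the Helly property has a counterpart for counting, where overlapping tuples are the obstacle identified in [AC22].

## References

- **[AC22]** A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *LMCS* 18(1), 2022.
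- **[AGMM25]** A. Amarilli, W. Gatterbauer, N. Makhija and M. Monet. Resilience for regular path queries: towards a complexity classification. *PODS*, 2025.
- **[BG08]** M. Bodirsky and M. Grohe. Non-dichotomies in constraint satisfaction complexity. *ICALP*, 2008.
- **[BP75]** K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.
- **[BS26]** M. Bodirsky and Ž. Semanišinová. The complexity of resilience for digraph queries. arXiv:2601.05346, 2026.
- **[BSL24]** M. Bodirsky, Ž. Semanišinová and C. Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654; conference version in *LICS*, 2024.
- **[BYP07]** I. Ben Yaacov and B. Poizat. Fondements de la logique positive. *J. Symb. Logic* 72(4), 2007.
- **[CBL17]** İ. İ. Ceylan, S. Borgwardt and T. Lukasiewicz. Most probable explanations for probabilistic database queries. *IJCAI*, 2017.
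- **[DS12]** N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM* 59(6), 2012.
- **[FGIM15]** C. Freire, W. Gatterbauer, N. Immerman and A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *PVLDB* 9(3), 2015.
- **[FGIM20]** C. Freire, W. Gatterbauer, N. Immerman and A. Meliou. New results for the complexity of resilience for binary conjunctive queries with self-joins. *PODS*, 2020.
- **[GJS76]** M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1(3), 1976.
- **[GVS14]** E. Gribkoff, G. Van den Broeck and D. Suciu. The most probable database problem. *BUDA*, 2014.
- **[JCC98]** P. Jeavons, D. Cohen and M. Cooper. Constraints, consistency and closure. *Artif. Intell.* 101, 1998.
- **[KŽ13]** V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *J. ACM* 60(2), 2013.
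- **[LKR20]** E. Livshits, B. Kimelfeld and S. Roy. Computing optimal repairs for functional dependencies. *ACM TODS* 45(1), 2020.
- **[MG23]** N. Makhija and W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. *Proc. ACM Manag. Data* 1(4), 2023.
- **[TŽ16]** J. Thapper and S. Živný. The complexity of finite-valued CSPs. *J. ACM* 63(4), 2016.
- **[TŽ17]** J. Thapper and S. Živný. The power of Sherali–Adams relaxations for general-valued CSPs. *SIAM J. Comput.* 46(4), 2017.
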